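\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{\bf Theorem}
\newtheorem{corollary}{\bf Corollary}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\SNR}{\mathrm{SNR}}
\newcommand{\MSE}{\mathrm{MSE}}
\newcommand{\MIS}{\mathrm{MIS}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bs}{\boldsymbol{\sigma}}

\begin{document}

\title{Limits of Weighted Over-the-Air Federated Learning via Cauchy's Equation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies which aggregation weights can be realized over the air when $K$ devices do not know their channels. The devices may use arbitrary nonlinear and randomized codes, the model may have any size, and the fading is constant over a round. We show that the weight of a device must be an additive function of its channel. For every fading law and subpolynomial communication resources, the normalized aggregation error is asymptotically at least the squared distance from the desired weight rule to the solutions of Cauchy's functional equation. The bound is attained for continuous fading, where these solutions are linear. It is also attained for finite Diophantine fading at polynomial SNR, where they need not be linear and integer signaling can outperform analog transmission. For continuous fading at fixed SNR, the formula holds for any bandwidth expansion $o(\sqrt K/\log K)$. Moreover, every rule other than a polynomial vanishing at the origin needs an expansion of $K^{1-o(1)}$, essentially that of orthogonal access. The ordinary average is such a rule. As consequences, we obtain the exact tradeoff between estimation error and weight mismatch over all codes, and the exact minimax learning rate of stateless devices on a Gaussian task.
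\end{abstract}

\section{Introduction}
In federated learning (FL), a server repeatedly combines model updates computed by many devices. If each device is given its own radio resources, the cost of a round grows in proportion to the number of devices. Over-the-air computation \cite{nazer} avoids this cost by letting the channel add the signals. The channel also multiplies each signal by a fading coefficient, and undoing these coefficients requires channel state information at the transmitters (CSIT).

Azimi-Abarghouyi and Tassiulas \cite{wafel} proposed to change the target instead. In their scheme, \texttt{WAFeL}, the devices correct only the quadrant of their phases. The server then chooses aggregation weights that suit the realized channels, balancing the mean squared error (MSE) of its estimate against the mismatch from the ideal weights. Their stated aim is to examine the potential of adjustable weights, and they do so for one linear transceiver. This leaves open what the channel itself permits. A nonlinear code could spread an update over a long block, use extra bandwidth and power, and rely on a decoder that knows every channel exactly. This paper asks which weights such a code can deliver.

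\subsection{Prior Work}
Schemes with little or no CSIT use phase correction \cite{sery}, large receive arrays \cite{amiri}, or adaptive weights \cite{wafel}; see \cite{tutorial} for a recent account. The errors caused by phase misalignment and quantized phase feedback are analyzed in \cite{shao,dahl}. These works evaluate particular transmission schemes.

Converses for arbitrary codes are known for the Gaussian multiple-access channel. Uncoded transmission is exactly optimal in the sensor network of \cite{gastpar}, and lower bounds for estimation and optimization appear in \cite{lee,jha}. The bound of \cite{lee} depends on the channel through its sum capacity. It falls below the error-free benchmark once that capacity exceeds a constant per model entry, so it cannot detect the loss caused by fading. Aligned image sets \cite{davoodi} do capture channel uncertainty, but they rely on fresh uncertainty in each channel use. In FL, a single coefficient per device may govern millions of symbols. A different rigidity result, for continuous encoders over one use of a channel with unit gains, is given in \cite{razavikia}. We know of no earlier characterization of the weights that blind codes can realize.

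Several of our ingredients have precedents. Decoding integer combinations comes from compute-and-forward \cite{cf}, and the role of rational independence is familiar from interference alignment \cite{etkin,motahari}. Reusing a few messages to answer many queries is a technique from simultaneous-message complexity \cite{babai}. Bukh \cite{bukh} related integer relations among matrix entries to low rank. We also use the Chebyshev approximation of the OR function \cite{nisan}, the sub-Gaussian information inequality \cite{barnes}, a theorem of Kellerer \cite{kellerer}, and the van Trees inequality \cite{gill}.

\subsection{Key Contributions}
A weight rule $\varphi$ assigns the relative weight $\varphi(\bh)$ to a device with channel $\bh$. Our contributions are as follows.

\textit{Realizable Weights:} For every fading law, we prove that a code with subpolynomial resources can realize only rules that satisfy $\varphi(\bh+\bh')=\varphi(\bh)+\varphi(\bh')$. For any other rule, the MSE is at least its squared distance to these additive rules. We give matching schemes for continuous and for finite Diophantine fading. The converse is uniform in the model size and places no regularity condition on the code.

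\textit{Bandwidth Requirement:} For continuous fading, resources of order $o(K^{p/(p+1)})$ permit only polynomial rules of degree at most $p$ that vanish at the origin. Hence, predefined weights need nearly the bandwidth of orthogonal access, while suitable adaptive weights need one channel use per entry.

\textit{Aggregation Weight Selection:} We determine all achievable pairs of MSE and mismatch, allowing the weights to depend on the entire channel matrix. The region is $\sqrt{\MSE}+\sqrt{\eta\,\MIS}\ge\sqrt{1-\eta}$, where $\eta$ is an efficiency determined by the fading law.

\textit{Convergence Analysis:} On a Gaussian learning task, no interactive protocol with stateless devices can use more than a fraction $\eta$ of the total batch. For Rayleigh fading, quadrant phase knowledge gives $\eta=4/(\pi+2)\approx0.778$. Exact phase knowledge raises this only to $\pi/4\approx0.785$.

\textit{Notation:} Vectors are columns, $\|\cdot\|$ is the Euclidean norm, and logarithms are natural. The inner product, norm, and distance in the real space $L^2(\nu)$ are $\langle\cdot,\cdot\rangle_\nu$, $\|\cdot\|_\nu$, and $\dist$.

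\section{System Model}
\subsection{Setup}
There are $K$ single-antenna devices and a server with $M$ antennas. Device $k$ has batch size $B_k\in[1,\rho]$. We write $B=\sum_kB_k$ and $\beta_k=\sqrt{B_k/B}$, so that $\sum_k\beta_k^2=1$ and $\beta_k^2\le\rho/K$. The centered update of device $k$ is $\bu_k/\sqrt{B_k}\in\mathbb R^s$.

\textbf{Assumption 1 (Updates):} The vectors $\bu_k$ are independent, with $\E\bu_k=\mathbf 0$, $\E\|\bu_k\|^2=s$, and $\E e^{\bv^\top\bu_k}\le e^{\kappa\|\bv\|^2/2}$ for all $\bv\in\mathbb R^s$.

This includes Gaussian vectors and uniform sign vectors. Independence is also assumed in the MSE analysis of \cite{wafel}. Section VI treats updates that share an unknown mean.

\textbf{Assumption 2 (Fading):} The channels $\bh_k\in\mathbb C^M$ are i.i.d.\ with law $\nu$, where $\nu(\{\mathbf 0\})=0$ and $\E\|\bh_k\|^4<\infty$. They are constant over the round and unknown to the devices.

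Any partial phase compensation is absorbed into $\nu$. A \textit{code} lets device $k$ send an arbitrary measurable function $\bx_k\in\mathbb C^n$ of $\bu_k$, private randomness, and shared randomness $\Omega$. The server receives
\begin{align}
\mathbf Y=\sum_{k=1}^K\bh_k\bx_k^\top+\mathbf Z\in\mathbb C^{M\times n},
\end{align}
where $\mathbf Z$ has i.i.d.\ $\mathcal{CN}(0,\sigma_{\rm z}^2)$ entries. The updates, channels, noise, and sources of randomness are mutually independent. The server knows $\mathbf H=[\bh_1,\ldots,\bh_K]$ and may apply any decoder to $\cO=(\Omega,\mathbf H,\mathbf Y)$.

Our converses assume only the sum constraint $\sum_k\E\|\bx_k\|^2\le KnP$. Our schemes satisfy $\E\|\bx_k\|^2\le nP$ for each $k$. With $\SNR=P/\sigma_{\rm z}^2$, we measure the resources per model entry by
\begin{align}
\Lambda=\frac ns\log(1+K\,\SNR).
\end{align}
One channel use per entry at a fixed SNR, as in \cite{wafel}, gives $\Lambda=O(\log K)$. In all limits, $K\to\infty$ with $\nu,M,\kappa,\rho$ fixed. The other parameters may depend on $K$, and $s$ is unrestricted.

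\subsection{Weights and Cost Metrics}
Let $\boldsymbol\alpha\in\mathbb R^K$ be a weight vector that depends on $(\Omega,\mathbf H)$, and put $\omega_k=\alpha_k/\beta_k$. The weighted aggregate $\sum_k\alpha_k\bu_k/\sqrt{B_k}$ equals $B^{-1/2}\sum_k\omega_k\bu_k$. We drop the factor $B^{-1/2}$ and define, for an estimate $\hat\bu(\cO)$,
\begin{align}
\MSE=\frac1s\E\Big\|\hat\bu-\sum_{k}\omega_k\bu_k\Big\|^2,
\qquad
\MIS=\E\|\boldsymbol\omega-\boldsymbol\beta\|^2 .
\end{align}
If $\sum_k\alpha_k=1$, then $\MIS=B\,\E\{\sum_k\alpha_k^2/B_k-1/B\}$. This is the quadratic mismatch term of \cite{wafel}, averaged and scaled by $B$.

A \textit{weight rule} $\varphi\in L^2(\nu)$ specifies $\alpha_k=(B_k/B)\varphi(\bh_k)$, that is, $\omega_k=\beta_k\varphi(\bh_k)$. The ideal average is $\varphi\equiv1$, and selection of devices by a gain threshold corresponds to an indicator function. We write $\MSE^*(\varphi)$ for the infimum of the MSE over all codes and decoders.

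\subsection{Additive Rules}
A map $A:\mathbb C^M\to\mathbb R$ is \textit{additive} if it solves Cauchy's equation
\begin{align}
A(\by+\by')=A(\by)+A(\by')\qquad\text{for all }\by,\by'.
\end{align}
No continuity is required. Let $\cA$ be the set of rules in $L^2(\nu)$ that agree $\nu$-almost everywhere with an additive map. It is a closed subspace by Lemma~\ref{lem:additive} in Appendix A. Let $\Pi$ be the orthogonal projection onto $\cA$, and let $\varphi_\star=\Pi1$. The \textit{efficiency} of $\nu$ is
\begin{align}
\label{eta}
\eta=\|\varphi_\star\|_\nu^2=\E\varphi_\star(\bh)=1-\dist(1,\cA)^2 .
\end{align}
Two classes of fading laws are of particular interest.

We call $\nu$ \textit{continuous} if it dominates a positive multiple of Lebesgue measure on some ball of $\mathcal H$, the real linear span of its support. It may also have atoms. Let $\cP_p$ be the space of real polynomials on $\mathcal H$ that have degree at most $p$, vanish at $\mathbf 0$, and lie in $L^2(\nu)$. For continuous $\nu$, Appendix A shows that $\cA=\cP_1$. Thus, the additive rules are $\bh\mapsto\mathfrak{Re}\{\mathbf b^{\mathsf H}\bh\}$.

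We call $\nu$ \textit{Diophantine} if it has finitely many support points $\by_1,\ldots,\by_m$ and there is a constant $c_0$ with the following property. For every $N\ge2$, each nonzero sum $\sum_iN_i\by_i$ with integers $|N_i|\le N$ has norm at least $N^{-c_0}$. This holds when the entries are algebraic, by Liouville's inequality. It also holds for almost every choice of the points.

\section{Additive Aggregation Schemes}
The following theorem shows that additive rules can be realized with one channel use per entry.

\begin{theorem}
\label{thm:ach}
Let $n\ge s$. Suppose that $\nu$ is continuous and $K\,\SNR\to\infty$, or that $\nu$ is Diophantine and $\SNR\ge K^{8c_0+11}$. Then every rule $\varphi$ satisfies
\begin{align}
\limsup_{K\to\infty}\MSE^*(\varphi)\le\dist(\varphi,\cA)^2 .
\end{align}
\end{theorem}
\begin{IEEEproof}
Let $A$ be an additive map representing $\Pi\varphi$. By independence,
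\begin{align*}
\frac1s\E\Big\|\sum_k\beta_k\big(\varphi(\bh_k)-A(\bh_k)\big)\bu_k\Big\|^2=\dist(\varphi,\cA)^2 .
\end{align*}
It therefore suffices to estimate $\sum_k\beta_kA(\bh_k)\bu_k$ with vanishing error per entry.

For continuous $\nu$, we have $A(\bh)=\mathfrak{Re}\{\mathbf b^{\mathsf H}\bh\}$. Device $k$ sends $c\beta_k\bu_k$ with $c^2=KP/\rho$, and the server computes $\mathfrak{Re}\{\mathbf b^{\mathsf H}\mathbf Y\}/c$. The error variance per entry is $\rho\|\mathbf b\|^2/(2K\,\SNR)\to0$.

For Diophantine $\nu$, treat each entry $j$ separately. Let $z_k$ be the integer in $[-K^3,K^3]$ nearest to $K^2\beta_ku_{k,j}$. By Assumption 1, $\beta_ku_{k,j}-z_k/K^2$ has root mean square $O(K^{-2})$. Quantization therefore changes the aggregate by $O(1/K)$ in root mean square.

Device $k$ sends $\sqrt P z_k/K^3$. The point $\by=\sum_kz_k\bh_k$ belongs to the set $\{\sum_iN_i\by_i:|N_i|\le K^4\}$, whose distinct points are at least $(2K^4)^{-c_0}$ apart. By Markov's inequality, nearest-point decoding recovers $\by$ except with probability $O(K^{8c_0+6}/\SNR)=O(K^{-5})$. The server applies $K^{-2}A$ to the decoded point. By additivity, correct decoding yields $K^{-2}\sum_kz_kA(\bh_k)$. All possible outputs are $O(K^2)$, so decoding errors contribute $O(1/K)$ to the MSE.
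\end{IEEEproof}

\begin{remark}
For $M=1$ and equal batch sizes, the first scheme has the transmitter and receiver structure of \texttt{WAFeL}. The second can realize rules that are not linear in the channel. For example, gains in $\{1,\sqrt2\}$ admit an additive map with $A(1)=A(\sqrt2)=1$, so the ideal average is recovered without CSIT.
\end{remark}

\section{Converse Analysis}
Our main result is that no other rules can be realized. It applies to every fading law.

\begin{theorem}
\label{thm:main}
For every $\varphi\in L^2(\nu)$ and $\delta>0$, there are $\gamma>0$ and $C<\infty$, depending only on $(\nu,\varphi,\delta,\kappa,\rho)$, such that for all $K$, $s$, $n$, and $\SNR$,
\begin{align}
\sqrt{\MSE^*(\varphi)}\ \ge\ \dist(\varphi,\cA)-\delta-C\sqrt{\Lambda/K^{\gamma}} .
\end{align}
\end{theorem}
\begin{IEEEproof}
See Appendix A.
\end{IEEEproof}

For continuous fading, the exponent is explicit, and the restriction on the rules persists almost up to orthogonal access.

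\begin{theorem}
\label{thm:poly}
Let $\nu$ be continuous and let $p\ge1$ be an integer. For every $\varphi\in L^2(\nu)$ and $\delta>0$, there is $C<\infty$, depending only on $(\nu,\varphi,\delta,\kappa,\rho,p)$, such that for all $K$, $s$, $n$, and $\SNR$,
\begin{align}
\sqrt{\MSE^*(\varphi)}\ \ge\ \dist(\varphi,\cP_p)-\delta-C\sqrt{\Lambda/K^{p/(p+1)}} .
\end{align}
\end{theorem}
\begin{IEEEproof}
See Appendix A.
\end{IEEEproof}

These bounds meet Theorem~\ref{thm:ach} in two regimes:
\begin{itemize}
\item[(R1)] $\nu$ is continuous, $n\ge s$, $K\,\SNR\to\infty$, and $\Lambda=o(\sqrt K)$.
\item[(R2)] $\nu$ is Diophantine, $n\ge s$, $\SNR\ge K^{8c_0+11}$, and $\Lambda\le K^{o(1)}$.
\end{itemize}

\begin{corollary}
In regimes (R1) and (R2), every rule $\varphi$ satisfies
\begin{align}
\lim_{K\to\infty}\MSE^*(\varphi)=\dist(\varphi,\cA)^2 .
\end{align}
In particular, the optimal error for the ideal average tends to $1-\eta$.
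\end{corollary}

\begin{corollary}
\label{cor:band}
Let $\nu$ be continuous and let the SNR be fixed. Suppose that $\varphi\notin\bigcup_p\cP_p$, which holds for $\varphi\equiv1$. Then $\MSE^*(\varphi)\to0$ requires $n/s\ge K^{1-o(1)}$, and $n/s=K$ is sufficient.
\end{corollary}
\begin{IEEEproof}
Each $\cP_p$ is finite dimensional, so $\dist(\varphi,\cP_p)>0$. Theorem~\ref{thm:poly} then forces $\liminf\Lambda/K^{p/(p+1)}>0$ for every $p$. Conversely, let each device send $\sqrt{KP}\,\bu_k$ in its own $s$ channel uses. Linear estimation gives $\MSE=\E\{\varphi(\bh)^2/(1+2K\,\SNR\|\bh\|^2)\}\to0$. Finally, a polynomial that equals one almost everywhere on a ball is constant, so $1\notin\cP_p$.
\end{IEEEproof}

\begin{remark}
The idea of the converse can be seen on a $\sqrt K\times\sqrt K$ grid of devices. Suppose that a genie reveals noisy sums of the codewords along each row and column. These carry only $O(\sqrt K\Lambda s)$ nats. From them, the server can synthesize the output of any channel whose gains are a row term plus a column term. Since the devices are blind, the same codewords serve all these channels. A nonadditive rule turns such gains into weights that span on the order of $K$ dimensions. Running the decoder on all the synthesized outputs would then reveal on the order of $Ks$ nats, which is impossible. Appendix A makes this precise and gives each synthesized channel exactly the law $\nu^{\otimes K}$.
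\end{remark}

\begin{remark}
Two cases are not settled. For continuous fading and a polynomial rule of degree $p\ge2$ that vanishes at the origin, we locate the bandwidth exponent only in $[1-1/p,1]$. Accordingly, the exact limit of the MSE is open for $\Lambda$ between $\sqrt K$ and $K$. For laws that are neither continuous nor Diophantine, Theorem~\ref{thm:main} holds, but we do not prove that it is tight. Also, the constants $C$ are not explicit, so we make no claim for a particular small $K$.
\end{remark}

\section{Aggregation Weight Selection}
The weight selection problems of \cite{wafel} minimize the MSE subject to a bound on the mismatch, or the reverse. We now solve the averaged form of these problems jointly over the weights and the code. The weights may be any function of $(\Omega,\mathbf H)$ with $\sum_k\alpha_k=1$. A pair $(D,\mu)\in[0,\infty)^2$ is \textit{achievable} if some sequence of codes, decoders, and weights has $\limsup\MSE\le D$ and $\limsup\MIS\le\mu$.

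\begin{theorem}
\label{thm:region}
In regimes (R1) and (R2), the pair $(D,\mu)$ is achievable if and only if
\begin{align}
\label{region}
\sqrt D+\sqrt{\eta\mu}\ \ge\ \sqrt{1-\eta}.
\end{align}
For $\eta>0$, the optimal tradeoff is attained by normalizing the rules
\begin{align}
\varphi_t=1-t+t\,\varphi_\star/\eta,\qquad t\in[0,1].
\end{align}
\end{theorem}
\begin{IEEEproof}
See Appendix B.
\end{IEEEproof}

\begin{remark}
The endpoint $t=0$ keeps the ideal weights and has error $1-\eta$. The endpoint $t=1$ has vanishing error and mismatch $(1-\eta)/\eta$. The variance of the weighted aggregate is $1+\MIS$ times that of the ideal average. Thus, the second endpoint has the variance of an error-free batch of size $\eta B$.
\end{remark}

\section{Convergence Analysis}
We next show that $\eta B$ limits learning itself, whether or not a protocol forms a weighted aggregate.

Let the sample loss be $\frac12\|\bw-\boldsymbol\xi\|^2$ with $\boldsymbol\xi\sim\mathcal N(\bw^*,\sigma^2\mathbf I_s)$. Here, $\sigma>0$ is fixed and $\bw^*\in[-1,1]^s$ is unknown. The population loss $F$ has gradient $\nabla F(\bw)=\bw-\bw^*$. It satisfies the two assumptions of \cite{wafel} with $L=1$ and $\sigma_{\rm g}^2=s\sigma^2$.

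A protocol runs for $T$ rounds with independent channels. Before each round, the server may broadcast anything that it has observed. Device $k$ then draws $B_k$ fresh samples and sends any function of these samples, the broadcasts, shared randomness, and fresh private randomness. This allows any local training procedure. The devices are \textit{stateless}, meaning that they keep no private information between rounds. The power constraint holds in each round for every $\bw^*$. After the last round, the server outputs $\hat\bw$.

\begin{theorem}
\label{thm:learn}
Suppose that $\Lambda\le K^{o(1)}$, or that $\nu$ is continuous and $\Lambda=o(\sqrt K)$. Then every protocol satisfies
\begin{align}
\label{learn}
\sup_{\bw^*}\E\|\nabla F(\hat\bw)\|^2\ \ge\ \frac{\sigma_{\rm g}^2}{(\eta+o(1))\,BT},
\end{align}
uniformly in $s$ and $T$. In regime (R1) with $\eta>0$, linear weighted aggregation attains the risk $(1+o(1))\sigma_{\rm g}^2/(\eta BT)$.
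\end{theorem}
\begin{IEEEproof}
See Appendix C.
\end{IEEEproof}

\begin{remark}
Statelessness is needed for this constant. A device that stores an update can send it again over an independent channel, which has the same effect as additional receive antennas.
\end{remark}

\section{Examples}
Let $M=1$ and $|h|^2\sim\exp(1)$. Let the residual phase be independent of $|h|$ and uniform on an arc of width $\Delta$. This law is continuous, and we may rotate it so that the arc is centered at zero. Then $\mathfrak{Im}\,h$ is orthogonal to both $1$ and $\mathfrak{Re}\,h$, while
\begin{align*}
\E\,\mathfrak{Re}\,h=\frac{\sqrt\pi\sin(\Delta/2)}{\Delta},\qquad
\E(\mathfrak{Re}\,h)^2=\frac{\Delta+\sin\Delta}{2\Delta}.
\end{align*}
Hence,
\begin{align}
\eta=\frac{(\E\,\mathfrak{Re}\,h)^2}{\E(\mathfrak{Re}\,h)^2}=\frac{\pi(1-\cos\Delta)}{\Delta(\Delta+\sin\Delta)} .
\end{align}

\begin{table}[h]
\centering
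\caption{Efficiency under Rayleigh Fading}
\begin{tabular}{|l|c|c|c|c|}
\hline
Phase knowledge & Exact & Quadrant & Half-plane & None\\ \hline
$\Delta$ & $0$ & $\pi/2$ & $\pi$ & $2\pi$\\ \hline
$\eta$ & $\pi/4\approx0.785$ & $4/(\pi+2)\approx0.778$ & $2/\pi\approx0.637$ & $0$\\ \hline
\end{tabular}
\end{table}

Table I shows that the quadrant compensation of \cite{wafel} retains $99\%$ of the efficiency that any code in regime (R1) can obtain from exact phases. For $\Delta\le\pi$, we have $\varphi_\star\ge0$, so the optimal weights of Theorem~\ref{thm:region} are nonnegative.

For a discrete example, let the gain be $1$ or $y$ with equal probability, where $y\neq0$ is real. If $y$ is rational, all additive rules are linear and $\eta=(1+y)^2/(2+2y^2)$. If $y$ is an algebraic irrational, then $\eta=1$. Mixing in an arbitrarily small continuous component makes all additive rules linear again.

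\section{Conclusions}
We showed that blind over-the-air aggregation with subpolynomial resources can realize only weights that are additive in the channel. This gives the exact asymptotic error of every weight rule for continuous and Diophantine fading, along with the optimal tradeoff between error and mismatch. It also gives the minimax learning rate of stateless devices on a Gaussian task. For continuous fading, adapting the weights reduces the bandwidth needed for accurate aggregation by a factor of $K^{1-o(1)}$, even against the best code for the ideal average. The main remaining question is whether nonlinear polynomial rules also need nearly orthogonal bandwidth.

\appendices
\section{Proof of Theorems \ref{thm:main} and \ref{thm:poly}}
Elements of $L^2(\nu)$ are represented by Borel functions that equal zero at $\mathbf 0$. For a given code and $\psi\in L^2(\nu)$, define
\begin{align}
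\mathbf r_\psi=\sum_k\beta_k\psi(\bh_k)\bu_k,\qquad
N(\psi)^2=\frac1s\E\big\|\E\{\mathbf r_\psi\mid\cO\}\big\|^2 .
\end{align}
Since $\E\|\mathbf r_\psi\|^2=s\|\psi\|_\nu^2$, the map $N$ is a seminorm with $N(\psi)\le\|\psi\|_\nu$. We first bound $N$ on a family of test functions, and then identify their closed span.

\subsection{Test Functions}
For $\bs\in\{\pm1\}^q$ and $I\subseteq\{1,\ldots,q\}$, write $\sigma_I=\prod_{i\in I}\sigma_i$ and $\chi(\bs)=\prod_{i=1}^q\sigma_i$. Let $0\le d<q$. A \textit{test of type $(q,d)$} is a random pair $(f,\tau)$, with $f:\{\pm1\}^q\to\mathbb C^M$ and $\tau\in[-1,1]$, that has two properties:
\begin{itemize}
\item[(T1)] $f(\bs)=\sum_{|I|\le d}\hat f_I\sigma_I$, and $\max_{\bs}\|f(\bs)\|\le R$ for a constant $R$.
\item[(T2)] For $\bs$ uniform and independent of $(f,\tau)$, the restriction $\nu_f$ of the law of $f(\bs)$ to $\mathbb C^M\setminus\{\mathbf 0\}$ satisfies $\nu_f\le\nu$.
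\end{itemize}
By (T2) and the Radon--Nikodym theorem, there is a function $\psi$ with $|\psi|\le1$ such that
\begin{align}
\label{testfn}
\langle\varphi,\psi\rangle_\nu=\E\{\tau\chi(\bs)\varphi(f(\bs))\}\qquad\text{for all }\varphi\in L^2(\nu).
\end{align}
We call $\psi$ a \textit{test function of type $(q,d)$}.

\begin{lemma}
\label{lem:grid}
If $\psi$ is a test function of type $(q,d)$, then every code satisfies
\begin{align}
N(\psi)^2\le C\Lambda K^{d/q-1},
\end{align}
where $C$ depends only on $(q,R,M,\kappa,\rho)$.
\end{lemma}
\begin{IEEEproof}
Fix a measurable version $\mathbf g(\cO)$ of $\E\{\mathbf r_\psi\mid\cO\}$.

\textit{Step 1: The genie's observations.} Let $2^\ell$ be the least power of two with $2^{\ell q}\ge K$, so that $2^\ell\le2K^{1/q}$. Give the devices distinct labels $c_k=(c_{k,1},\ldots,c_{k,q})\in(\mathbb F_2^\ell)^q$. For each $k$, independently draw a copy $(f_k,\tau_k)$ of the test and a uniform vector $\boldsymbol\epsilon_k\in\{\pm1\}^q$. For each \textit{pattern} $a\in(\mathbb F_2^\ell)^q$, define $\bs_k^a\in\{\pm1\}^q$ by
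\begin{align*}
\sigma^a_{k,i}=\epsilon_{k,i}(-1)^{a_i\cdot c_{k,i}} .
\end{align*}
For fixed $a$, these vectors are i.i.d.\ uniform and independent of the tests. The monomial $\sigma^a_{k,I}$ depends on $a$ only through $a_I=(a_i)_{i\in I}$.

Let $Q\le2^q$ be the number of sets $I$ with $|I|\le d$. For each such $I$ and each value of $a_I$, the genie reveals
\begin{align}
\mathbf V_{I,a_I}=\sum_k\hat f_{k,I}\,\sigma^a_{k,I}\,\bx_k^\top+\mathbf Z_{I,a_I},
\end{align}
where all noise entries are independent $\mathcal{CN}(0,\sigma_{\rm z}^2/Q)$. The collection $\mathbf V$ consists of at most $Q2^dK^{d/q}$ matrices.

We also generate a substitute for each device. Its codeword $\tilde\bx_k$ is obtained by running encoder $k$ with the same $\Omega$, an independent update, and independent private randomness. Its channel $\tilde\bh_k$ is drawn independently from the probability law proportional to $\nu-\nu_f$. If $\nu_f=\nu$, the substitutes are never used. Let $\Theta$ consist of $\Omega$ and all the variables $(f_k,\tau_k,\boldsymbol\epsilon_k,\tilde\bh_k,\tilde\bx_k)$. The stacked update $\bu=(\bu_k)_k$ is independent of $\Theta$.

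\textit{Step 2: The genie reveals little.} Given $\Theta$, the codewords $\bx_k$ are independent, and $\|\hat f_{k,I}\|\le R$. The conditional variances of the $Mn$ signal entries of one matrix therefore sum to at most $R^2KnP$ in expectation. Data processing, the Gaussian maximum-entropy bound, and Jensen's inequality give
\begin{align}
\label{info}
I(\bu;\mathbf V\mid\Theta)\le Q2^dK^{d/q}Mn\log\big(1+QR^2K\,\SNR\big)\le C_1K^{d/q}s\Lambda .
\end{align}
The last step uses $\log(1+cx)\le\max(1,c)\log(1+x)$.

Let $\mathbf m_k=\E\{\bu_k\mid\Theta,\mathbf V\}$ and $\mathbf m=(\mathbf m_k)_k$. By Assumption 1 and the Donsker--Varadhan formula, the relative entropy of the posterior of $\bu$ with respect to its prior is at least
\begin{align*}
\sup_{\bv}\big\{\bv^\top\mathbf m-\kappa\|\bv\|^2/2\big\}=\|\mathbf m\|^2/(2\kappa).
\end{align*}
Averaging and using \eqref{info}, we obtain
\begin{align}
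\label{means}
\sum_k\E\|\mathbf m_k\|^2\le2\kappa C_1K^{d/q}s\Lambda .
\end{align}

\textit{Step 3: Each pattern simulates the true channel.} Define
\begin{align*}
(\bh_k^a,\bx_k^a)=
\begin{cases}
(f_k(\bs_k^a),\bx_k), & f_k(\bs_k^a)\ne\mathbf 0,\\
(\tilde\bh_k,\tilde\bx_k), & f_k(\bs_k^a)=\mathbf 0.
\end{cases}
\end{align*}
By (T1), the following matrix is a function of $(\Theta,\mathbf V)$:
\begin{align}
\label{sim}
\mathbf Y^a=\sum_{|I|\le d}\mathbf V_{I,a_I}+\sum_{k:\,f_k(\bs_k^a)=\mathbf 0}\tilde\bh_k\tilde\bx_k^\top
=\sum_k\bh_k^a(\bx_k^a)^\top+\mathbf Z^a .
\end{align}
Here, $\mathbf Z^a=\sum_I\mathbf Z_{I,a_I}$ has i.i.d.\ $\mathcal{CN}(0,\sigma_{\rm z}^2)$ entries. For fixed $a$, the channels $\bh_k^a$ are i.i.d.\ with law $\nu_f+(\nu-\nu_f)=\nu$. Given $\Omega$ and all $(f_k,\tau_k,\boldsymbol\epsilon_k,\tilde\bh_k)$, the codewords $\bx_k^a$ are independent and have the laws of the $\bx_k$ given $\Omega$. Hence, $\cO^a=(\Omega,\mathbf H^a,\mathbf Y^a)$ has the same law as $\cO$. Put $\mathbf g^a=\mathbf g(\cO^a)$.

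Let $\lambda_k(\bh)=\E\{\mathbf g(\cO)^\top\bu_k\mid\bh_k=\bh\}$, with $\lambda_k(\mathbf 0)=0$. By Cauchy--Schwarz, $\lambda_k\in L^2(\nu)$. We claim that
\begin{align}
\label{cond}
\E\{(\mathbf g^a)^\top\bu_k\mid f_k,\tau_k,\boldsymbol\epsilon_k\}=\lambda_k(f_k(\bs_k^a)).
\end{align}
If $f_k(\bs_k^a)=\bh\ne\mathbf 0$, the conditional law of $(\cO^a,\bu_k)$ is that of $(\cO,\bu_k)$ given $\bh_k=\bh$. If $f_k(\bs_k^a)=\mathbf 0$, then \eqref{sim} shows that $\cO^a$ is conditionally independent of $\bu_k$, so both sides vanish. This proves \eqref{cond}.

Multiply \eqref{cond} by $\beta_k\tau_k\chi(\bs_k^a)$, take expectations, apply \eqref{testfn} to $\lambda_k$, and sum over $k$. This gives
\begin{align}
\label{corr}
\E\Big\{(\mathbf g^a)^\top\sum_k\beta_k\tau_k\chi(\bs_k^a)\bu_k\Big\}
=\sum_k\beta_k\langle\lambda_k,\psi\rangle_\nu
=\E\{\mathbf g(\cO)^\top\mathbf r_\psi\}=sN(\psi)^2 .
\end{align}

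\textit{Step 4: Averaging over patterns.} The vector $\mathbf g^a$ and the coefficients in \eqref{corr} are functions of $(\Theta,\mathbf V)$. We may therefore replace $\bu_k$ by $\mathbf m_k$ on the left. Since $\E\|\mathbf g^a\|^2=sN(\psi)^2$, Cauchy--Schwarz yields
\begin{align*}
sN(\psi)^2\le\E\Big\|\sum_k\beta_k\tau_k\chi(\boldsymbol\epsilon_k)(-1)^{a\cdot c_k}\mathbf m_k\Big\|^2\qquad\text{for every }a.
\end{align*}
The vectors $\mathbf m_k$ do not depend on $a$, and the labels are distinct. Averaging over $a$ thus removes all cross terms and leaves
\begin{align*}
sN(\psi)^2\le\frac\rho K\sum_k\E\|\mathbf m_k\|^2 .
\end{align*}
Substituting \eqref{means} completes the proof.
\end{IEEEproof}

\subsection{Rules Orthogonal to the Tests}
Call a random map $f$ \textit{admissible of type $(q,d)$} if it satisfies (T1) and $\nu_f\le c\nu$ for some $c\ge1$. If $\varphi$ is orthogonal to all test functions of type $(q,d)$, then every such $f$ satisfies
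\begin{align}
\label{relation}
\sum_{\bs}\chi(\bs)\varphi(f(\bs))=0\qquad\text{almost surely}.
\end{align}
To see this, multiply $f$ by an independent Bernoulli variable of mean $1/c$, which enforces (T2). Take $\tau$ to be the sign of the sum in \eqref{relation}. Then \eqref{testfn} shows that the expected absolute value of this sum is zero. In what follows, $\bar\nu=(\nu+\delta_{\mathbf 0})/2$, where $\delta_{\mathbf 0}$ is the unit mass at the origin.

\begin{lemma}
\label{lem:additive}
The orthogonal complement of the set of all test functions is $\cA$.
\end{lemma}
\begin{IEEEproof}
Since $d<q$, property (T1) gives $\sum_{\bs}\chi(\bs)f(\bs)=\mathbf 0$. Every $\varphi\in\cA$ therefore satisfies \eqref{relation} and is orthogonal to every test function.

For the reverse inclusion, we use the following consequence of Kellerer's duality theorem \cite{kellerer}, stated in \cite[Prop.~2.1]{bgms}. Let $\mathcal M$ be a Borel subset of a finite product of Polish probability spaces. If every coupling of the given marginals assigns mass zero to $\mathcal M$, then there is a null set in each factor such that every point of $\mathcal M$ has some coordinate in the corresponding null set.

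Let $\varphi$ be orthogonal to all test functions. For $q\ge1$, consider the Borel set
\begin{align*}
\mathcal M_q=\Big\{(\by_{\bs})_{\bs\in\{\pm1\}^q}:\ \sum_{\bs}\chi(\bs)\by_{\bs}=\mathbf 0,\ \ \sum_{\bs}\chi(\bs)\varphi(\by_{\bs})\ne0\Big\}.
\end{align*}
Suppose that a coupling with all marginals equal to $\bar\nu$ gives it positive mass. Condition on a bounded subset of $\mathcal M_q$ of positive mass. Then $f(\bs)=\by_{\bs}$ is admissible of type $(q,q-1)$ and violates \eqref{relation}, which is a contradiction. Hence, there is a $\bar\nu$-null set $\mathcal N_q$ that contains a coordinate of every point of $\mathcal M_q$.

The set $\mathcal E=\mathbb C^M\setminus\bigcup_q\mathcal N_q$ has full $\nu$-measure and contains $\mathbf 0$. Consider any relation $\sum_i\by_i=\sum_j\by_j'$ between finitely many elements of $\mathcal E$, with repetitions allowed. Pad each side with zeros to $2^{q-1}$ terms. Place the two sides on the vertices with $\chi=1$ and $\chi=-1$, respectively. The resulting point is not in $\mathcal M_q$, so $\sum_i\varphi(\by_i)=\sum_j\varphi(\by_j')$.

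Thus, $\varphi$ respects every integer relation on $\mathcal E$, and it extends to a $\mathbb Q$-linear map on the rational span of $\mathcal E$. Completing a basis over $\mathbb Q$ extends it to $\mathbb C^M$. Therefore, $\varphi\in\cA$.
\end{IEEEproof}

\begin{lemma}
\label{lem:poly}
Let $\nu$ be continuous. If $\varphi$ is orthogonal to all test functions whose type satisfies $q\ge(p+1)d$, then $\varphi\in\cP_p$.
\end{lemma}
\begin{IEEEproof}
Let $\nu$ dominate a multiple of Lebesgue measure on the open ball $\mathcal B\subset\mathcal H$ of radius $r$. Let $\mathcal B'$ and $\mathcal B''$ be the concentric balls of radii $r/2$ and $r/4$. Then $\varphi$ is Lebesgue integrable on $\mathcal B$. Let $J(\bs)=\sum_i(1-\sigma_i)/2$ count the negative entries of $\bs$.

\textit{Step 1: $\varphi$ is locally a polynomial.} Take $q=p+1$. Let $\by$ be uniform on $\mathcal B'$, and let $\bv$ be independent and uniform on $\{\bv\in\mathcal H:\|\bv\|<r/(2q)\}$. Each value of $f(\bs)=\by+J(\bs)\bv$ has a bounded density supported in $\mathcal B$. Hence, $f$ is admissible of type $(q,1)$, and \eqref{relation} gives
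\begin{align*}
\sum_{j=0}^q(-1)^j\binom qj\varphi(\by+j\bv)=0\qquad\text{for almost all such }(\by,\bv).
\end{align*}
Integrating against a smooth function $\zeta$ with compact support in $\mathcal B'$, we get
\begin{align*}
\int\varphi(\by)\sum_{j=0}^q(-1)^j\binom qj\zeta(\by-j\bv)\,{\rm d}\by=0 .
\end{align*}
By continuity, this holds for all small $\bv$. Replace $\bv$ by $t\bv$, divide by $t^q$, and let $t\to0$. It follows that $\partial_{\bv}^q\varphi=0$ as a distribution on $\mathcal B'$, for every $\bv$. By polarization, all derivatives of order $p+1$ vanish. Thus, $\varphi$ agrees Lebesgue-almost everywhere on $\mathcal B'$ with a polynomial $\varpi$ of degree at most $p$.

\textit{Step 2: The polynomial extends to the whole support and to $\mathbf 0$.} Take $q=(p+1)d$, and let $\mathsf T_d$ be the Chebyshev polynomial of degree $d$. Define
\begin{align*}
G(j)=\mathsf T_d\Big(\frac{q+1-2j}{q-1}\Big)\Big/\,\mathsf T_d\Big(\frac{q+1}{q-1}\Big).
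\end{align*}
We have $|\mathsf T_d|\le1$ on $[-1,1]$ and $\mathsf T_d(1+x)\ge1+d^2x$ for $x\ge0$. Therefore,
\begin{align*}
G(0)=1,\qquad |G(j)|\le\frac{p+1}{2d}\quad\text{for }1\le j\le q .
\end{align*}
Fix $R_0>0$. Let $\mathbf e$ have the law $\bar\nu$ conditioned on $\|\mathbf e\|\le R_0$, and let $\by$ be independent and uniform on $\mathcal B''$. Set
\begin{align*}
f(\bs)=\by+G(J(\bs))(\mathbf e-\by).
\end{align*}
At the all-one vertex, $f$ equals $\mathbf e$. Choose $d$ so large that $|G(j)|\le1/2$ and $|G(j)|\,\|\mathbf e-\by\|<r/4$ for all $1\le j\le q$ and all possible $\mathbf e,\by$. At every other vertex, $f$ then lies in $\mathcal B'$ and has a bounded density. Thus, $f$ is admissible of type $(q,d)$, and $\varphi(f(\bs))=\varpi(f(\bs))$ almost surely at all these other vertices.

The polynomial $\varpi\circ f$ has degree at most $pd<q$ in $\bs$, so $\sum_{\bs}\chi(\bs)\varpi(f(\bs))=0$. Subtracting this from \eqref{relation} leaves $\varphi(\mathbf e)=\varpi(\mathbf e)$ almost surely. Since $R_0$ is arbitrary, $\varphi=\varpi$ holds $\nu$-almost everywhere, and $\varpi(\mathbf 0)=\varphi(\mathbf 0)=0$.
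\end{IEEEproof}

For continuous $\nu$, the two lemmas give $\cA\subseteq\cP_1$. Linear maps are additive, so $\cA=\cP_1$.

\subsection{Completion of the Proofs}
Let $\psi\perp\cA$ and $\delta>0$. By Lemma~\ref{lem:additive}, $\psi$ is within $\delta$ in $L^2(\nu)$ of a finite linear combination of test functions. This combination does not depend on the code or on $K$. Let $\gamma>0$ be the least value of $1-d/q$ among its terms. Lemma~\ref{lem:grid} and the properties of $N$ imply that every code satisfies
\begin{align}
\label{invisible}
N(\psi)\le\delta+C\sqrt{\Lambda/K^\gamma}.
\end{align}
If $\nu$ is continuous and $\psi\perp\cP_p$, Lemma~\ref{lem:poly} gives \eqref{invisible} with $\gamma=p/(p+1)$.

Now take any weights $\boldsymbol\omega(\Omega,\mathbf H)$ with $\E\|\boldsymbol\omega\|^2<\infty$. The optimal estimate $\hat\bu$ is a conditional mean, so $\E\|\hat\bu\|^2\le s\E\|\boldsymbol\omega\|^2$. Also,
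\begin{align*}
\E\Big\{\Big(\sum_k\omega_k\bu_k-\hat\bu\Big)^{\!\top}\mathbf r_\psi\Big\}
=s\,\E\sum_k\omega_k\beta_k\psi(\bh_k)-\E\big\{\hat\bu^\top\E\{\mathbf r_\psi\mid\cO\}\big\}.
\end{align*}
Applying Cauchy--Schwarz to the left side and to the last term yields
\begin{align}
\label{dual}
\|\psi\|_\nu\sqrt{\MSE}\ \ge\ \E\sum_k\omega_k\beta_k\psi(\bh_k)-N(\psi)\sqrt{\E\|\boldsymbol\omega\|^2}.
\end{align}
For a rule $\varphi$, the right side equals $\langle\varphi,\psi\rangle_\nu-\|\varphi\|_\nu N(\psi)$.

Both theorems are trivial when the distance in their statement is zero. Otherwise, let $\psi$ be the unit vector along the component of $\varphi$ orthogonal to $\cA$ or to $\cP_p$, respectively. Then $\langle\varphi,\psi\rangle_\nu$ equals that distance. Using \eqref{invisible} with $\delta/\|\varphi\|_\nu$ in place of $\delta$ proves both theorems.

\section{Proof of Theorem \ref{thm:region}}
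For the converse, we may assume $\eta<1$. Let $\psi=1-\varphi_\star$, which is orthogonal to $\cA$. By \eqref{eta}, its mean and second moment both equal $1-\eta$, so its variance is $\eta(1-\eta)$. The constraint $\sum_k\alpha_k=1$ reads $\sum_k\omega_k\beta_k=1$. Hence,
\begin{align*}
\E\sum_k\omega_k\beta_k\psi(\bh_k)
&=1-\eta+\E\sum_k(\omega_k-\beta_k)\beta_k\big(\psi(\bh_k)-(1-\eta)\big)\\
&\ge1-\eta-\sqrt{\eta(1-\eta)\,\MIS}.
\end{align*}
Moreover, $\E\|\boldsymbol\omega\|^2=1+\MIS$ is bounded for large $K$, and $N(\psi)\to0$ by \eqref{invisible}. Substituting in \eqref{dual} and dividing by $\sqrt{1-\eta}$ gives \eqref{region}.

For achievability, the ideal weights suffice when $\eta\in\{0,1\}$. Otherwise,
\begin{align*}
\E\varphi_t(\bh)=1,\qquad
\|\varphi_t-1\|_\nu^2=t^2\,\frac{1-\eta}{\eta},\qquad
\dist(\varphi_t,\cA)^2=(1-t)^2(1-\eta).
\end{align*}
Choose $t=\min\{1,\sqrt{\eta\mu/(1-\eta)}\}$. By Theorem~\ref{thm:ach}, the weights $\omega_k'=\beta_k\varphi_t(\bh_k)$ meet both targets whenever \eqref{region} holds.

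It remains to normalize them. Let $W=\sum_k\beta_k^2\varphi_t(\bh_k)$. Set $\boldsymbol\omega=\boldsymbol\omega'/W$ if $W\ge1/2$, and $\boldsymbol\omega=\boldsymbol\beta$ otherwise. Then $\sum_k\alpha_k=1$. We have $W\to1$ in probability. The variables $\|\boldsymbol\omega'\|^2$ are uniformly integrable, since they are convex combinations of copies of $\varphi_t(\bh)^2$. Because $\|\boldsymbol\omega-\boldsymbol\omega'\|^2\le2+2\|\boldsymbol\omega'\|^2$, it follows that $\E\|\boldsymbol\omega-\boldsymbol\omega'\|^2\to0$. Normalization therefore changes $\sqrt{\MSE}$ and $\sqrt{\MIS}$ by $o(1)$.

\section{Proof of Theorem \ref{thm:learn}}
Let $\bar{\boldsymbol\xi}_{k,t}$ be the batch mean of device $k$ in round $t$. Put $\bu_{k,t}=\sqrt{B_k}(\bar{\boldsymbol\xi}_{k,t}-\bw^*)/\sigma$, which is standard Gaussian. The score of all samples in round $t$ is
\begin{align*}
\mathbf S_t=\frac{\sqrt B}{\sigma}\sum_k\beta_k\bu_{k,t}.
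\end{align*}
Let $\mathcal F_t$ be the server's information after round $t$, including its own and the shared randomness. Let $\bar{\mathbf S}_t=\E\{\mathbf S_t\mid\bw^*,\mathcal F_t\}$.

For fixed $\bw^*$, round $t$ is a code in the sense of Section II. The past $\mathcal F_{t-1}$ serves as $\Omega$, and the deviations of the samples from their batch mean serve as private randomness. By \eqref{invisible}, $N(1)\le\|\varphi_\star\|_\nu+N(1-\varphi_\star)\le\sqrt\eta+o(1)$, uniformly over codes. Thus,
\begin{align}
\label{fisher}
\E\{\|\bar{\mathbf S}_t\|^2\mid\bw^*\}\le(\eta+o(1))\frac{sB}{\sigma^2},
\end{align}
uniformly in $\bw^*$, $t$, and $s$.

We now follow the van Trees argument \cite{gill}. Give $\bw^*$ the prior density $p_0(\bw)=\prod_j\cos^2(\pi w_j/2)$ on $[-1,1]^s$, for which $\E\|\nabla\log p_0\|^2=\pi^2s$. Projection onto the cube cannot increase the error, so we may assume that $\hat\bw$ is bounded. Integration by parts in each coordinate of $\bw^*$ gives
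\begin{align*}
s=\E\Big\{(\hat\bw-\bw^*)^\top\Big(\nabla\log p_0(\bw^*)+\sum_t\mathbf S_t\Big)\Big\}.
\end{align*}
Since the devices are stateless, $\hat\bw$ is conditionally independent of the samples of round $t$ given $(\bw^*,\mathcal F_t)$. We may therefore replace $\mathbf S_t$ by $\bar{\mathbf S}_t$. Given $\bw^*$, the vectors $\bar{\mathbf S}_t$ are martingale differences. They are thus orthogonal to each other and to $\nabla\log p_0(\bw^*)$. Cauchy--Schwarz and \eqref{fisher} yield
\begin{align*}
\E\|\hat\bw-\bw^*\|^2\ge\frac{s\sigma^2}{(\eta+o(1))BT+\pi^2\sigma^2}.
\end{align*}
Since $BT\ge K\to\infty$, this proves \eqref{learn}.

For achievability, write $\varphi_\star(\bh)=\mathfrak{Re}\{\mathbf b^{\mathsf H}\bh\}$. In round $t$, device $k$ sends $c\beta_k^2\bar{\boldsymbol\xi}_{k,t}$ with $c^2=K^2P/(\rho^2(1+\sigma^2))$. This meets its power constraint. The server averages $\mathfrak{Re}\{\mathbf b^{\mathsf H}\mathbf Y_t\}^\top/c$ over the rounds and obtains $\bar W\bw^*+\mathbf n$, where
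\begin{align*}
\bar W=\frac1T\sum_{t,k}\beta_k^2\varphi_\star(\bh_{k,t}),\qquad
\E\|\mathbf n\|^2=\frac sT\Big(\frac{\eta\sigma^2}{B}+\frac{\sigma_{\rm z}^2\|\mathbf b\|^2}{2c^2}\Big)=(1+o(1))\frac{\eta s\sigma^2}{BT}.
\end{align*}
The last equality uses $B\le\rho K$ and $K\,\SNR\to\infty$. The server divides by $\bar W$ and projects onto the cube. If $\bar W=0$, it outputs $\mathbf 0$.

The variable $\bar W$ has mean $\eta$, and its fourth central moment is $O((KT)^{-2})$ by Assumption 2. For fixed $\varepsilon\in(0,1)$, splitting on the event $\bar W\ge(1-\varepsilon)\eta$ gives
\begin{align*}
\E\|\hat\bw-\bw^*\|^2\le\frac{\E\|\mathbf n\|^2}{(1-\varepsilon)^2\eta^2}+O\Big(\frac{s}{(KT)^2}\Big).
\end{align*}
The last term is $o(s/(BT))$. Letting $K\to\infty$ and then $\varepsilon\to0$ completes the proof.

\end{document}
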